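# Distributionally Robust Control Synthesis over an Unbounded Horizon: Monotone Borel Specifications and a Critical Wasserstein Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Li and Yin proved that dynamic programming solves finite-horizon safety and reach-avoid problems when an adversary picks each disturbance distribution from a Wasserstein ball. We remove the horizon bound under an overlap condition on the dynamics and the ball. For every monotone Borel specification over finitely many closed regions, including every negation-free LTL formula, the game has a value and both players have Borel $\epsilon$-optimal strategies. The value is approximated, uniformly on compact sets, by finite-horizon dynamic programs. For reach-avoid tasks, value iteration converges locally uniformly, and stationary policies are $\epsilon$-optimal on compact sets. No discounting or transition density is needed. For additive disturbances with compact convex support and Euclidean ground metric, we identify a critical radius $\theta^\star$. Below it, the overlap condition holds for all continuous dynamics. Above it, unless the support is a single point, there is a system with optimal reach-avoid probability one at a state where every iterate is zero.

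## 1 Introduction

### 1.1 Motivations and Backgrounds

Many control tasks have no deadline. A robot may have to reach a target eventually, return to a station infinitely often, or settle in an operating region for good. If the disturbance law is known only through samples, the guarantee should hold over a Wasserstein ball around the empirical law.

For a fixed finite horizon, Chen, Li, Li and Yin [1, Theorem 1] show that a max-min recursion gives the optimal worst-case reach-avoid probability and an optimal policy. They assume continuous dynamics and closed safe and target sets.

One cannot simply let the horizon grow in that theorem. The iterates increase but are only upper semi-continuous, so their limit need not commute with the adversary's infimum. The adversary may be able to outlast every deadline without being able to prevent success. Measurability also becomes an obstacle: under the assumptions of [1] alone, the unbounded game may have no value (Section 6.3).

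### 1.2 Our Results and Contributions

We keep the model of [1] and allow any nominal distribution. The one added hypothesis, Assumption 1, asks that a fixed fraction of the successor states can be reproduced from nearby state-input pairs by slightly changing the disturbance.

- Under this assumption, the functions generated by the Bellman operator from the indicators of the regions lie in one compact set, although they may be discontinuous (Theorem 1).
- Under the same assumption, every monotone Borel specification has a value, Borel $\epsilon$-optimal strategies and a dynamic programming representation (Theorem 2). For reach-avoid tasks, the recursion of [1] converges to the optimal probability and yields stationary policies that are $\epsilon$-optimal on compact sets (Theorem 3).
- For additive disturbances with convex support, the assumption holds below an explicit radius $\theta^\star$ (Proposition 1). For every such support with more than one point, every nominal law and every Wasserstein order, value iteration can fail at each larger radius (Theorem 4).

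For closed specifications, which include those of [1], the assumption is not needed and optimal policies exist (Proposition 3). That part is a routine extension of [1].

### 1.3 Related Works

*Distributionally Robust Control Synthesis:* The games in [1,2] have a finite horizon. Unbounded reachability is treated through finite abstractions in [3], and $\omega$-regular objectives for finite robust Markov decision processes in [4]. The closest continuous-state result we know is by Wang and Blanchet [5]. They prove convergence of value iteration and Lipschitz regularity for discounted problems with continuous rewards. Their argument matches successor laws by moving the noise and charges the displacement to the radius. We use the same device, but match only a fraction of the mass, since full matching fails at the boundary of a compact support. For uncontrolled systems with a known law and open regions, Xue and Ong [6] obtain reach-avoid certificates that are uniform over compact initial sets.

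*Stochastic Control and Games:* Classical results on positive games with Borel state spaces, such as [7], use lower semi-continuity in the minimizer's action, which closed targets do not provide. Our proof of Theorem 2 adapts the auxiliary game of Martin [8], and approximation by closed sets also comes from that line of work. Maitra and Sudderth [9] extended Martin's method to arbitrary state spaces with finitely additive probabilities. Here, Theorem 1 is what yields Borel strategies. The function family in that theorem resembles the logical characterization of game bisimulation metrics [10].

### 1.4 Organizations

Sections 2 and 3 give the model and the assumption. Section 4 proves the positive results, and Section 5 shows that the critical radius is sharp. Section 6 contains examples, and Section 7 concludes. The propositions are proved in the Appendix.

## 2 Preliminary

**Notations:** $\mathcal P(W)$ is the set of Borel probability measures on $W$ with the weak topology, and $a_+=\max\{a,0\}$. We write u.s.c. for upper semi-continuous. The set of u.s.c. functions $X\to[0,1]$ is $\mathcal U$.

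### 2.1 Systems and Wasserstein Ambiguity Sets

The system is $x_{t+1}=f(x_t,u_t,w_t)$ on $X=\mathbb R^n$. The sets $U\subseteq\mathbb R^m$ and $W\subseteq\mathbb R^l$ are nonempty and compact, and $f:X\times U\times W\to X$ is continuous. For compact $K\subseteq X$, the set $K^+=f(K\times U\times W)$ is compact.

Fix a metric $d$ inducing the topology of $W$, an order $p\in[1,\infty)$, a nominal law $\nu\in\mathcal P(W)$ and a radius $\theta>0$. The ambiguity set is
$$\mathbb D=\{\mu\in\mathcal P(W)\mid \mathcal W_p(\mu,\nu)\le\theta\}.$$
We use that $\mathcal W_p$ metrizes $\mathcal P(W)$ and that $\mathcal W_p^p(\cdot,\nu)$ is convex.

A *control policy* $\pi$ is a sequence of Borel maps $\pi_t:X^{t+1}\to U$. An *adversary strategy* $\gamma$ is a sequence of Borel maps $\gamma_t:X^{t+1}\times U\to\mathbb D$, giving the conditional law of $w_t$. With an initial state $x$, they induce a probability measure $\mathsf{Pr}_x^{\pi,\gamma}$ on infinite trajectories.

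### 2.2 Distributionally Robust Formal Specifications

Fix closed regions $R_1,\dots,R_J\subseteq X$. Let $\Sigma=2^{\{1,\dots,J\}}$ and $L(x)=\{j\mid x\in R_j\}$. Words over $\Sigma$ are ordered by letterwise inclusion.

**Definition 1.** A *specification* is a Borel set $A\subseteq\Sigma^{\mathbb N}$ that is monotone: if $\omega\in A$ and $\omega\le\omega'$, then $\omega'\in A$. It is *closed* if it is closed in the product topology.

Every LTL formula built from the regions without negation defines a specification. Examples are safety $\square S$, reach-avoid $S\,\mathsf U\,G$, recurrence $\square\lozenge G$ and persistence $\lozenge\square G$. As in [1], an obstacle is described by a closed set in which the state must remain.

Write $\mathsf{Pr}_x^{\pi,\gamma}(A)$ for the probability that $L(x_0)L(x_1)\cdots\in A$. The optimal probability is
$$V_A(x)=\sup_\pi\inf_\gamma \mathsf{Pr}_x^{\pi,\gamma}(A).$$

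**Definition 2.** A policy $\pi$ is *$\epsilon$-optimal on $K$* if $\mathsf{Pr}_x^{\pi,\gamma}(A)\ge V_A(x)-\epsilon$ for all $\gamma$ and $x\in K$. A strategy $\gamma$ is *$\epsilon$-optimal* if $\mathsf{Pr}_x^{\pi,\gamma}(A)\le V_A(x)+\epsilon$ for all $\pi$ and $x\in X$.

If the adversary has such a strategy for every $\epsilon>0$, then $\sup_\pi\inf_\gamma=\inf_\gamma\sup_\pi$, that is, the game has a value.

## 3 Problem Formulation

**Problem 1.** Given a specification $A$, express $V_A$ through finite-horizon dynamic programs and find $\epsilon$-optimal strategies for both players.

For $\xi,\xi'\in X\times U$ and $r>0$, define the closed set of *matched disturbances*
$$M_r(\xi,\xi')=\{w\in W\mid f(\xi,w)=f(\xi',w')\text{ for some }w'\in W\text{ with }d(w,w')\le r\}.$$

**Assumption 1 (overlap).** There is $\eta\in(0,1]$ with the following property. For every compact $K\subseteq X$ and $r>0$, there is $s>0$ such that $\mu(M_r(\xi,\xi'))\ge\eta$ for all $\mu\in\mathbb D$ and all $\xi,\xi'\in K\times U$ with $|\xi-\xi'|<s$.

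For nonempty $E\subseteq W$, let $\Delta(E)=\big(\int d(w,E)^p\,\nu(\mathrm dw)\big)^{1/p}$. Define the exit boundary in direction $e\neq0$ and the *critical radius* by
$$\partial_eW=\{w\in W\mid w+te\notin W\ \text{for all }t>0\},\qquad \theta^\star=\inf_{e\ne0}\Delta(\partial_eW).\tag{1}$$

**Proposition 1.** Let $d$ be Euclidean. Assumption 1 holds in each of the following cases.

1. $f(x,u,w)=g(x,u)+w$, the set $W\subseteq\mathbb R^n$ is convex, and $\theta<\theta^\star$.
2. On $X\times U\times\operatorname{int}W$, the derivative $D_wf$ exists, is continuous and has rank $n$, and $\theta<\Delta(\partial W)$.

The proof is in the Appendix. For an interval $W$ and $p=1$, the radius $\theta^\star$ is the distance from the mean of $\nu$ to the nearer endpoint.

## 4 General Solutions by Dynamic Programming

### 4.1 Case of Closed Specifications

For $v\in\mathcal U$, put
$$\mathbf H(x,u,\mu,v)=\int_W v(f(x,u,w))\,\mu(\mathrm dw),$$
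$$\mathbb Qv(x,u)=\inf_{\mu\in\mathbb D}\mathbf H(x,u,\mu,v),\qquad \mathbb Bv(x)=\sup_{u\in U}\mathbb Qv(x,u).$$
For every constant $c$, the definitions give
$$v\le v'+c\ \text{ on }K^+\quad\Longrightarrow\quad \mathbb Bv\le\mathbb Bv'+c\ \text{ on }K.\tag{2}$$
So $\mathbb B$ is monotone, and continuous for locally uniform convergence. The next two propositions do not use Assumption 1 and are proved in the Appendix. The first is essentially contained in [1].

**Proposition 2.** Let $v\in\mathcal U$ and $\delta>0$.

1. The infimum defining $\mathbb Qv$ may be restricted to finitely supported $\mu\in\mathbb D$, and $\mathbb Bv\in\mathcal U$.
2. Some Borel map $X\to U$ attains the supremum in $\mathbb Bv$. We call it a *greedy control* for $v$.
3. Some Borel map $X\times U\to\mathbb D$ attains the infimum in $\mathbb Qv$ within $\delta$. We call it a *$\delta$-response* to $v$.
4. If $v_k\in\mathcal U$ and $v_k\downarrow v$, then $\mathbb Bv_k\downarrow\mathbb Bv$.

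Let $C$ be a closed specification. For a finite word $h$, let $\iota(h)=1$ if $h$ is a prefix of a word of $C$, and $\iota(h)=0$ otherwise. The dynamic program with horizon $T$ is
$$v_h^T(x)=\begin{cases}\iota(hL(x)),&|h|=T,\\ \big(\mathbb Bv^T_{hL(x)}\big)(x),&|h|<T.\end{cases}\tag{3}$$
Let $V_C^T$ denote $v_h^T$ for the empty word $h$.

**Proposition 3.** For closed $C$, we have $V_C^T\downarrow V_C$. The controller has a policy that is optimal on $X$ and uses only the current state and the past labels. The adversary has an $\epsilon$-optimal strategy for every $\epsilon>0$.

For reach-avoid with deadline $T$, recursion (3) is that of [1] as long as $h$ leaves the task undecided. Thus Proposition 3 contains [1, Theorem 1].

### 4.2 Compactness of the Value Functions

Let $\mathcal L\subseteq\mathcal U$ be the smallest family that contains the constants in $[0,1]$ and the indicators $\mathbf 1_{R_j}$, and is closed under the operations
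$$\max\{v,v'\},\qquad\min\{v,v'\},\qquad (v-c)_+\ \ (c\ge0),\qquad \mathbb Bv.\tag{4}$$
Locally uniform convergence makes the set of all functions $X\to[0,1]$ a complete metric space. Let $\mathcal V$ be the closure of $\mathcal L$ in this space. Then $\mathcal V\subseteq\mathcal U$, and by continuity $\mathcal V$ is closed under (4).

**Theorem 1.** Under Assumption 1, the following hold.

1. $\mathcal V$ is compact. In particular, every monotone sequence in $\mathcal V$ converges locally uniformly.
2. The pointwise supremum or infimum of any nonempty subfamily of $\mathcal V$ belongs to $\mathcal V$, and equals that of a countable subfamily.
3. For $\delta\in(0,1)$, there is a Borel map $q_\delta:X\to X$, with finitely many values on each bounded set, such that $|v(q_\delta(x))-v(x)|\le\delta$ for all $v\in\mathcal V$ and $x\in X$. In particular, $L(q_\delta(x))=L(x)$.

**Proof.** Let $\mathcal F\subseteq\mathcal U$ and let $K$ be compact. Define $\chi_K(\mathcal F)$ as the infimum of all $a$ for which $K$ has a finite partition such that every $v\in\mathcal F$ oscillates by at most $a$ on every cell. The cells may be arbitrary sets. This is a form of Kuratowski's measure of noncompactness. We claim that
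$$\chi_K(\mathbb B\mathcal F)\le(1-\eta)\,\chi_{K^+}(\mathcal F).\tag{5}$$

Fix $a>\chi_{K^+}(\mathcal F)$ and a corresponding partition of $K^+$. Fix $r>0$ and take $s$ from Assumption 1. Partition $W$ into finitely many cells of diameter at most $r$, and $K\times U$ into finitely many cells of diameter less than $s$. The *type* of $\xi\in K\times U$ consists of its cell and the set
$$\{(\text{cell of }w,\ \text{cell of }f(\xi,w))\mid w\in W\}.$$
There are finitely many types.

Suppose that $\xi$ and $\xi'$ have the same type, and let $\mu\in\mathbb D$ be finitely supported. Assign to each atom $w$ a point $w'\in W$ with $d(w,w')\le r$ as follows.

- If $w\in M_r(\xi,\xi')$, choose $w'$ with $f(\xi',w')=f(\xi,w)$.
- Otherwise, use the equality of types to choose $w'$ in the cell of $w$ with $f(\xi',w')$ in the cell of $f(\xi,w)$.

Let $\mu'$ be the image of $\mu$. Atoms of the second kind have total mass at most $1-\eta$, so
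$$\mathbf H(\xi',\mu',v)\le\mathbf H(\xi,\mu,v)+(1-\eta)a\qquad(v\in\mathcal F).$$
Moreover, $\mathcal W_p(\mu',\nu)\le\theta+r$. With $\kappa=1-(\theta/(\theta+r))^p$, convexity gives $(1-\kappa)\mu'+\kappa\nu\in\mathbb D$. Passing to this mixture increases $\mathbf H$ by at most $\kappa$. By Proposition 2(1) and symmetry,
$$|\mathbb Qv(\xi)-\mathbb Qv(\xi')|\le(1-\eta)a+\kappa .$$

Now partition $K$ according to the set $\{\text{type of }(x,u)\mid u\in U\}$. This partition is finite, and on each cell every $\mathbb Bv$ with $v\in\mathcal F$ oscillates by at most $(1-\eta)a+\kappa$. Letting $r\downarrow0$ and $a\downarrow\chi_{K^+}(\mathcal F)$ proves (5).

Take a partition on whose cells all members of $\mathbb B\mathcal L$ oscillate by at most $a$, and refine it so that $L$ is constant on cells. The first three operations in (4) preserve this bound. By induction on the construction of $\mathcal L$, the bound therefore holds for all its members. Hence
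$$\chi_K(\mathcal L)\le\chi_K(\mathbb B\mathcal L)\le(1-\eta)\chi_{K^+}(\mathcal L).$$
Taking the supremum over $K$ gives $\chi_K(\mathcal L)=0$ for every $K$. Oscillation bounds pass to limits, so $\chi_K(\mathcal V)=0$ as well.

Step functions on these partitions, with values in a finite grid, form arbitrarily fine finite nets for $\mathcal V$ in the uniform norm on $K$. Thus $\mathcal V$ is totally bounded, which proves part 1.

For part 2, a countable dense subset of the family has the same pointwise supremum and infimum. Its successive finite maxima and minima are monotone sequences in $\mathcal V$, so their limits lie in $\mathcal V$.

For part 3, let $\varrho(x,z)=\sup_{v\in\mathcal V}|v(x)-v(z)|$. This is Borel in $x$ because $\mathcal V$ is separable. Since $\chi_K(\mathcal V)=0$, each shell $\{j\le|x|<j+1\}$ has a finite $\delta$-net for $\varrho$. Let $q_\delta(x)$ be the first point $z$ in the net of the shell of $x$ with $\varrho(x,z)\le\delta$. The labels agree because $\mathbf 1_{R_j}\in\mathcal V$ and $\delta<1$. $\square$

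### 4.3 Existence of the Value and of Near-Optimal Policies

We use Martin's Borel determinacy theorem [11, Theorem 20.5]. It concerns infinite two-player games of perfect information with moves in an arbitrary set, in which a legal move always exists. If the winning set is Borel for the product of the discrete topologies, then one player has a winning strategy.

**Theorem 2.** Under Assumption 1, the following hold for every specification $A$ and $\epsilon\in(0,1)$.

1. $V_A\in\mathcal V$. In particular, $V_A$ is u.s.c.
2. The controller has a policy that is $\epsilon$-optimal on $X$, and the adversary has an $\epsilon$-optimal strategy.
3. For every compact $K$, there is a closed specification $C\subseteq A$ with $V_C\ge V_A-\epsilon$ on $K$.

Consequently,
$$\sup_\pi\inf_\gamma\mathsf{Pr}_x^{\pi,\gamma}(A)=\inf_\gamma\sup_\pi\mathsf{Pr}_x^{\pi,\gamma}(A)=\sup_{C}\lim_{T\to\infty}V_C^T(x),\tag{6}$$
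where $C$ ranges over the closed specifications contained in $A$. For each $C$, the limit is locally uniform.

**Proof.** Put $\delta_t=\epsilon2^{-t-3}$, so that $\sum_{t\ge0}\delta_t=\epsilon/4$.

*Step 1: an auxiliary game.* The game $\mathcal G(z_0,y_0)$ starts from $(z_0,y_0)\in X\times[0,1]$. In round $t$:

- Player I chooses $v_t\in\mathcal V$ with $\mathbb Bv_t(z_t)\ge y_t$.
- Player II chooses any $z_{t+1}\in X$, and we set $y_{t+1}=v_t(z_{t+1})$.

Player I wins if some $y_t$ is zero or $L(z_0)L(z_1)\cdots\in A$. The move $v_t=1$ is always legal and the winning set is Borel, so the game is determined.

Define $m_{z,y}=\sup\{v\in\mathcal V\mid v(z)\le y\}$, which belongs to $\mathcal V$ by Theorem 1. It has three properties.

- (a) $m_{z,y}(z)=y$, because constants belong to $\mathcal V$.
- (b) If $v\in\mathcal V$ and $v(z)\le y$, then $v\le m_{z,y}$.
- (c) If $m_{z,y}(x)<1$, then $L(x)\subseteq L(z)$. To see this, apply (b) to $\mathbf 1_{R_j}$ for $j\notin L(z)$.

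With the convention $\inf\emptyset=1$, let
$$\Psi=\inf\{m_{z,y}\mid\text{II wins }\mathcal G(z,y)\}\in\mathcal V.$$
We show that $V_A=\Psi$.

*Step 2: the adversary.* If II wins none of the games, then $\Psi=1$ and (8) below is trivial. Otherwise, fix a winning strategy in each game that II wins. A *node* is a finite play $P=(z_0,y_0,v_0,z_1,\dots,z_t)$ consistent with one of these strategies. It is a *root* if $t=0$. Write $(z_P,y_P)=(z_t,y_t)$ and $m_P=m_{z_P,y_P}$. Since the strategies are winning, $y_P>0$ at every node.

Each legal move of I at $P$, followed by the reply of II, gives a child $P'$. Let $\psi_P\in\mathcal V$ be the infimum of $m_{P'}$ over all children. We claim that
$$\mathbb B\psi_P\le m_P.\tag{7}$$
Otherwise, (b) gives $c>0$ with $\mathbb B\psi_P(z_P)\ge y_P+c$. By (2), the move $(\psi_P-c)_+$ is legal. Its child $P'$ has $y_{P'}>0$, so by (a)
$$y_{P'}=\psi_P(z_{P'})-c\le m_{P'}(z_{P'})-c=y_{P'}-c.$$
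This contradiction proves (7).

By Theorem 1(2), we can keep countably many roots whose functions $m_P$ have infimum $\Psi$. Likewise, at each kept node $P$ we keep countably many children whose functions have infimum $\psi_P$. Enumerate the countably many kept nodes. Along the actual trajectory, the adversary proceeds as follows.

- $P_0$ is the first kept root with $m_{P_0}(x_0)\le\Psi(x_0)+\delta_0$.
- At time $t$, it plays a $\delta_t$-response to $\psi_{P_t}$.
- $P_{t+1}$ is the first kept child of $P_t$ with $m_{P_{t+1}}(x_{t+1})\le\psi_{P_t}(x_{t+1})+\delta_{t+1}$.

This defines a Borel strategy $\gamma$. Let $Y_t=m_{P_t}(x_t)$. For any policy, (7) gives
$$\mathbb E[Y_{t+1}\mid x_0,\dots,x_t]\le\mathbb B\psi_{P_t}(x_t)+\delta_t+\delta_{t+1}\le Y_t+\delta_t+\delta_{t+1}.$$
Let $\tau$ be the first time with $Y_t=1$. Then $\mathsf{Pr}(\tau\le t)\le\mathbb EY_{t\wedge\tau}\le\Psi(x_0)+\epsilon$ for all $t$.

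The nodes $P_0,P_1,\dots$ form a play won by II, so $L(z_{P_0})L(z_{P_1})\cdots\notin A$. If $\tau=\infty$, then (c) gives $L(x_t)\subseteq L(z_{P_t})$ for all $t$. By monotonicity, the actual word is then not in $A$ either. Therefore
$$\mathsf{Pr}_x^{\pi,\gamma}(A)\le\Psi(x)+\epsilon\quad\text{for all }\pi\text{ and }x.\tag{8}$$

*Step 3: the controller.* Player I wins $\mathcal G(z,y)$ if $y=0$. By (a) and determinacy, I also wins if $y<\Psi(z)$. For each $z$ in the range of $q_{\delta_0}$, fix a winning strategy of I in $\mathcal G(z,(\Psi(z)-\delta_0)_+)$.

The controller sets $z_t=q_{\delta_t}(x_t)$ and $y_0=(\Psi(z_0)-\delta_0)_+$. It treats $z_1,\dots,z_t$ as the moves of II, obtains the move $v_t$ from the winning strategy, and applies a greedy control for $v_t$ at $x_t$. There are countably many histories $(z_0,\dots,z_t)$, so this policy is Borel.

Both $v_t$ and $\mathbb Bv_t$ belong to $\mathcal V$. Hence, against any adversary,
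$$\mathbb E[y_{t+1}\mid x_0,\dots,x_t]\ge\mathbb Bv_t(x_t)-\delta_{t+1}\ge\mathbb Bv_t(z_t)-\delta_t-\delta_{t+1}\ge y_t-\delta_t-\delta_{t+1}.$$
Also $y_0\ge\Psi(x_0)-2\delta_0$. Let $\zeta$ be the first time with $y_t=0$. Then $\mathsf{Pr}(\zeta>t)\ge\mathbb Ey_{t\wedge\zeta}\ge\Psi(x_0)-\epsilon$ for all $t$, and so
$$\mathsf{Pr}(\zeta=\infty)\ge\Psi(x_0)-\epsilon.\tag{9}$$
On this event $L(z_0)L(z_1)\cdots\in A$, because I wins the play. This word is also the word of the actual trajectory. As $\epsilon$ is arbitrary, (8) and (9) give $V_A=\Psi$ and prove parts 1 and 2.

*Step 4: a closed specification.* Put $K_0=K$ and $K_{t+1}=K_t^+$. The sets $Z_t=q_{\delta_t}(K_t)$ are finite. Under the strategies of Step 3, $y_t$ is a function of $z_0,\dots,z_t$. Therefore the sequences in $\prod_tZ_t$ along which every $y_t$ is positive form a compact set. Their label words form a compact set $C_0\subseteq A$.

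Let $C$ consist of all words that dominate some word of $C_0$. It is monotone and contained in $A$. It is closed, being a projection of the compact set $\{(\omega,\omega')\mid\omega\in C_0,\ \omega\le\omega'\}$. By (9), $V_C\ge V_A-\epsilon$ on $K$, which proves part 3.

Equation (6) now follows from Proposition 3. The proof of that proposition shows that $V_C^T\in\mathcal L$, so the convergence is locally uniform by Theorem 1. $\square$

**Remark 1.** The optimal policy for $C$ is $\epsilon$-optimal for $A$ on $K$. So on compact initial sets the controller only needs to remember past labels.

### 4.4 Case of Reach-Avoid Specifications

Let $G\subseteq S$ be closed regions, and let $V$ be the optimal probability of reaching $G$ at some time without leaving $S$ earlier. The recursion of [1] is
$$\mathbb Tv=\max\{\mathbf 1_G,\min\{\mathbf 1_S,\mathbb Bv\}\},\qquad v^0=\mathbf 1_G,\qquad v^{k+1}=\mathbb Tv^k,$$
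and $v^k$ is the optimal probability with deadline $k$.

**Theorem 3.** Under Assumption 1, $v^k\uparrow V$ locally uniformly, and $V$ is the least fixed point of $\mathbb T$ in $\mathcal U$. For every compact $K$ and $\epsilon>0$, some stationary Markov policy is $\epsilon$-optimal on $K$.

**Proof.** The sequence $v^k$ increases and lies in $\mathcal L$. By Theorem 1, it converges locally uniformly to some $v^\infty\in\mathcal V$. By (2), $\mathbb Tv^\infty=v^\infty$. Every fixed point dominates $\mathbf 1_G$, and hence all $v^k$, so $v^\infty$ is the least one.

Let the adversary play an $\epsilon2^{-t-1}$-response to $v^\infty$ at time $t$, and let $\tau$ be the first time with $x_t\notin S\setminus G$. Since $\mathbb Bv^\infty=v^\infty$ on $S\setminus G$, we get $\mathbb Ev^\infty(x_{t\wedge\tau})\le v^\infty(x_0)+\epsilon$ for every policy. Since $v^\infty=1$ on $G$ and $\epsilon$ is arbitrary, $V\le v^\infty$.

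For the converse, choose $k\ge1$ with $v^k\ge v^\infty-\epsilon/2$ on $K$. Put
$$\beta=\frac{\epsilon}{2k},\qquad\mathbb T_\beta v=\max\{\mathbf 1_G,\min\{\mathbf 1_S,(\mathbb Bv-\beta)_+\}\},\qquad b=\mathbb T_\beta^k\mathbf 1_G .$$
Induction with (2) gives $b\ge v^k-k\beta$. The iterates of $\mathbb T_\beta$ increase, so $b\le\mathbb T_\beta b$. Consequently,
$$b\le\mathbf 1_S,\qquad \mathbb Bb\ge b+\beta\ \text{ on }\{b>0\}\setminus G.\tag{10}$$

Apply one greedy control for $b$ at all times. Let $\zeta$ be the first time with $x_t\in G$ or $b(x_t)=0$. Against any adversary, (10) gives
$$1\ge\mathbb E\,b(x_{t\wedge\zeta})\ge b(x_0)+\beta\,\mathbb E[t\wedge\zeta].$$
Hence $\zeta<\infty$ almost surely, and $\mathsf{Pr}(x_\zeta\in G)\ge\mathbb E\,b(x_\zeta)\ge b(x_0)$. Before time $\zeta$ the state lies in $S$. So this policy guarantees at least $v^\infty-\epsilon$ on $K$. As $K$ and $\epsilon$ are arbitrary, $V=v^\infty$. $\square$

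**Remark 2.** Barrier certificates for reach-avoid tasks are left open in [1]. The last paragraph shows that any $b\in\mathcal U$ satisfying (10) with $\beta>0$ certifies $V\ge b$. This is a robust analogue of the reach-avoid supermartingales of [12]. Under Assumption 1 these certificates are complete: if $X_0$ is compact and $\inf_{X_0}V>\alpha$, then one of them satisfies $b\ge\alpha$ on $X_0$.

## 5 Sharpness of the Critical Radius

For additive disturbances with convex support and $\theta<\theta^\star$, Theorem 3 applies to all continuous dynamics and all closed regions. We now show that no larger threshold has this property.

**Theorem 4.** Let $W\subseteq\mathbb R^n$ be compact and convex with more than one point, and let $d$ be Euclidean. Let $\nu$ and $p$ be arbitrary and $\theta>\theta^\star$. Then there are a continuous $g:X\to X$, a closed set $G$ and a state $x^\circ$ such that, for $x_{t+1}=g(x_t)+w_t$ and $S=X$,
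$$V(x^\circ)=1\qquad\text{and}\qquad v^k(x^\circ)=0\ \text{ for all }k.$$

**Proof.** We build a countdown that the adversary can start at any number but can never increase.

Choose $e\ne0$ with $\Delta(\partial_eW)<\theta$, and then a finite set $F\subseteq\partial_eW$ with $\Delta(F)<\theta$. The image $\mu^\star$ of $\nu$ under a nearest-point map into $F$ satisfies $\mathcal W_p(\mu^\star,\nu)<\theta$. Pick $w^\circ\in W\setminus F$. For $k\ge1$, put
$$t_k=2^{-k}t_0,\qquad c_k=-t_ke,\qquad F_k=(1-t_k)F+t_kw^\circ .$$
Let $\mu_k$ be the corresponding image of $\mu^\star$ on $F_k$. Take $t_0\in(0,1)$ so small that:

- $|c_k|\le1$ and $\mu_k\in\mathbb D$ for all $k\ge1$;
- the sets $F,\ c_1+F,\ c_2+F,\dots$ are pairwise disjoint;
- the sets $F,\ F_1,\ F_2,\dots$ are pairwise disjoint.

For $1\le j<k$, the vector $c_k-c_j$ is a positive multiple of $e$. By (1),
$$(c_k+F)\cap(c_j+W)=\emptyset\qquad(1\le j<k).\tag{11}$$

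Choose $a,c_0,x^\circ$ so that $W$, $a+W$, $c_0+W$ and $\{x^\circ\}$ are at mutual distance greater than $3$. Consider $x^\circ$ and the points of $c_k+F$ and $a+F_k$ for $k\ge1$. They accumulate only at $F^\ast=F\cup(a+F)$, which contains none of them. Surround them by open balls of radius at most $1$, with radii tending to zero, whose closures are pairwise disjoint and miss $F^\ast$.

Let $N^\circ$, $N_k$ and $N_k'$ be the unions of the balls around $x^\circ$, $c_k+F$ and $a+F_k$, respectively. By (11), we may shrink the balls so that $N_k\cap(c_j+W)=\emptyset$ for $1\le j<k$. Set
$$g=a\text{ on }\overline{N^\circ},\qquad g=c_k\text{ on }\overline{N_k'},\qquad g=c_{k-1}\text{ on }\overline{N_k},\qquad g=0\text{ on }F^\ast.$$
This is a continuous function on a compact set, since $c_k\to0$. Extend it to $X$ by Tietze's theorem. Let $G$ be the complement of the union of all the open balls.

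From $x^\circ$, the next state lies in $G$ or in some $N_k'$. From $N_k'$, it lies in $G$ or in some $N_j$ with $j\le k$. From $N_k$, it lies in $G$ or in some $N_j$ with $j<k$. Thus every trajectory from $x^\circ$ reaches $G$, and $V(x^\circ)=1$.

If the adversary plays $\mu_k$ first and $\mu^\star$ afterwards, the state almost surely visits $a+F_k,\ c_k+F,\ \dots,\ c_1+F$ in this order. These sets miss $G$, so $v^k(x^\circ)=0$. $\square$

If $W$ has empty interior, then $\partial_eW=W$ for some $e$, and $\theta^\star=0$. For such degenerate noise, failure is possible at every positive radius.

## 6 Case Studies

### 6.1 The Critical Radius in Two Scalar Systems

The room temperature model of [1] has additive noise on $[-0.12,0.12]$ and $p=1$. Hence $\theta^\star=0.12-|\bar w|$, where $\bar w$ is the sample mean. The means in Table 2 of [1] satisfy $|\bar w|\le0.047$. So Theorems 2 and 3 apply at the radius $\theta=0.05$ used there.

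Failure can also occur for polynomial dynamics. Let $x_{t+1}=x_t(3-x_t)+w_t$ and $W=[0,1]$, and let $\nu$ be the point mass at $a\in(0,\frac12]$, so that $\theta^\star=a$. Take $S=\mathbb R$ and $G=(-\infty,0]\cup[\frac12,\frac52]$.

From $x_0=3$ we have $x_1=w_0$. A state in $(0,\frac12)$ at least doubles and stays below $\frac94$, so $V(3)=1$. If $\theta<a$, Theorem 3 gives $v^k(3)\to1$. If $\theta\ge a$, the adversary can force an arbitrarily small $w_0>0$ and then $w_t=0$. In that case $v^k(3)=0$ for all $k$.

### 6.2 A System without an Optimal Policy

The tolerance $\epsilon$ in Theorems 2 and 3 cannot be removed. Take $U=\{0,1\}$, $W=[-1,1]$, $p=1$, $\theta=\frac18$ and $\nu$ uniform on $\{\pm\frac12\}$. Then $\theta^\star=1$. Let $f=g+w$, where $g$ is continuous and, for $x\in[4k-1,4k+1]$,

- $g(x,0)=4(k+1)$ and $g(x,1)=-4k$ if $k\ge1$;
- $g(x,u)=4(k+1)$ if $k\le-1$, and $g(x,u)=0$ if $k=0$.

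Let $S=\mathbb R$, $G=\bigcup_{k\le-1}[4k,4k+1]$ and $x_0=4$. Using $u=1$ for the first time in the $k$th interval gives exactly $k$ chances to enter $G$. Every $\mu\in\mathbb D$ has $\mu([0,1])\ge\frac14$, so $V(4)\ge1-(3/4)^k$ for all $k$, and $V(4)=1$. Against $\nu$, however, all $k$ chances are missed with probability $2^{-k}$, and never using $u=1$ fails surely. So no policy is optimal.

### 6.3 A System without a Value

Without Assumption 1, the first equality in (6) can fail at any radius. The example uses the classical failure of Borel selection, in the spirit of [13].

There are disjoint coanalytic subsets of $[0,1]$ that no Borel set separates [11, Section 35.A]. Their complements are projections of $G_\delta$ subsets of $[0,1]\times[0,\frac13]$ and $[0,1]\times[\frac23,1]$, respectively. The union $\Lambda$ of these two $G_\delta$ sets has a nonempty section over every point of $[0,1]$. It contains the graph of no Borel function $\sigma$ on $[0,1]$, since $\{\sigma\le\frac13\}$ would be a separating set.

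Write $\Lambda=\bigcap_{j\ge1}\Lambda_j$ with $\Lambda_j\subseteq\mathbb R^2$ open and bounded. Let $\varphi$ be the distance in $\mathbb R^3$ to $\bigcup_j(\mathbb R^2\setminus\Lambda_j)\times\{1/j\}$. Take $U=W=[0,1]$ with the Euclidean metric, and any $\nu$. On $S=X=\mathbb R^5$, consider
$$(k,a,b,c,s)\mapsto\big(k+1,\ c,\ u,\ w,\ 2s+(1-|k-2|)_+\,\varphi(a,b,c)\big),$$
with $G=\{k=2,\ c=0\}\cup\{s\ge1\}$. From $x_0=0$ we get $x_2=(2,w_0,u_1,w_1,0)$. The target is missed exactly when $w_1=1/j$ and $(w_0,u_1)\notin\Lambda_j$ for some $j$.

Under any policy, $u_1=\sigma(w_0)$ with $\sigma$ Borel, so $(a,\sigma(a))\notin\Lambda_j$ for some $a$ and $j$. By mixing $\nu$ with point masses, the adversary can put mass at least $\kappa=\min\{1,\theta^p\}$ on $a$ and then on $1/j$. Hence $\sup_\pi\inf_\gamma\le1-\kappa^2$.

Conversely, fix $\gamma$ and $u_0=0$, which determines the law of $w_0$. By the Jankov–von Neumann theorem [11, Theorem 18.1], $\Lambda$ has a universally measurable selector. It agrees with a Borel function almost surely under that law, and using this function for $u_1$ succeeds with probability one. Hence $\inf_\gamma\sup_\pi=1$.

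## 7 Conclusion

Under the overlap condition, the dynamic programming theory of [1] extends, with $\epsilon$-optimal policies, to unbounded horizons and all monotone Borel specifications. For additive noise with convex support, $\theta^\star$ is the exact threshold for guaranteed convergence of reach-avoid value iteration. We have not settled the borderline case $\theta=\theta^\star$ in general. Our proofs also give no convergence rate and no algorithm for finding the closed specification in Theorem 2.

## Appendix: Proofs Omitted in Main Body

**Proof of Proposition 1.** Let $\rho>0$, and suppose that $\Delta(E)\ge\theta+2\rho$. For $\mu\in\mathbb D$, Minkowski's inequality under an optimal coupling gives
$$\Delta(E)\le\theta+\|d(\cdot,E)\|_{L^p(\mu)}\le\theta+\rho+\operatorname{diam}(W)\,\mu\big(d(\cdot,E)>\rho\big)^{1/p}.$$
Thus $\mu(d(\cdot,E)>\rho)\ge\eta:=(\rho/\operatorname{diam}W)^p$. It remains to show that, for a suitable $E$, all these disturbances are matched.

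In case 1, take $\rho=(\theta^\star-\theta)/2$. By uniform continuity on $K\times U$, choose $s$ so that $e=g(\xi)-g(\xi')$ has norm at most $\min\{r,\rho\}$ whenever $|\xi-\xi'|<s$. If $e=0$, every disturbance is matched. Otherwise take $E=\partial_eW$, and let $d(w,E)>\rho$. The largest $t$ with $w+te\in W$ satisfies $w+te\in E$, so $t>1$. By convexity, $w'=w+e\in W$, and $f(\xi',w')=f(\xi,w)$.

In case 2, take $E=\partial W$ and $\rho=(\Delta(E)-\theta)/2$. If no $s$ works, there are $\xi_j,\xi_j'\in K\times U$ with $|\xi_j-\xi_j'|\to0$, and $w_j\notin M_r(\xi_j,\xi_j')$ with $d(w_j,E)>\rho$. Along a subsequence, $(\xi_j,w_j)\to(\xi,w)$ with $w\in\operatorname{int}W$. Since $D_wf(\xi,w)$ has rank $n$, the implicit function theorem gives, for large $j$, solutions $w_j'\to w$ of $f(\xi_j',w_j')=f(\xi_j,w_j)$. Eventually $d(w_j,w_j')\le r$, a contradiction. $\square$

**Proof of Proposition 2.** For $\mu\in\mathbb D$ and $s\in(0,1)$, the measure $(1-s)\mu+s\nu$ is at distance less than $\theta$ from $\nu$. Finitely supported measures are dense in $\mathcal P(W)$, so $\mathbb D$ has a dense sequence $(\mu_j)$ of such measures.

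By the portmanteau theorem, $\mathbf H$ is u.s.c. in $\mu$. Hence $\mathbb Qv=\inf_j\mathbf H(\cdot,\cdot,\mu_j,v)$, which is u.s.c. in $(x,u)$. Choosing the first $\mu_j$ within $\delta$ of this infimum gives a Borel $\delta$-response. The maximum of a u.s.c. function over a compact metric factor is u.s.c. and is attained by a Borel selector [14, Proposition 7.33]. This proves parts 1–3.

For part 4, monotone convergence and an exchange of infima give $\mathbb Qv_k\downarrow\mathbb Qv$. Let $a=\lim_k\mathbb Bv_k(x)$. The nonempty compact sets $\{u\mid\mathbb Qv_k(x,u)\ge a\}$ are nested, and a common point shows that $\mathbb Bv(x)\ge a$. Monotonicity gives the reverse inequality. $\square$

**Proof of Proposition 3.** Since $C$ is monotone, $\iota(h)$ is nondecreasing in the letters of $h$. By backward induction, so is $v_h^T$. For $\sigma\in\Sigma$, write $R_\sigma=\bigcap_{j\in\sigma}R_j$, with $R_\emptyset=X$. Then
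$$v_h^T=\max_{\sigma\in\Sigma}\min\{\mathbf 1_{R_\sigma},\mathbb Bv_{h\sigma}^T\}\qquad(|h|<T).$$
For $|h|=T$, the same formula holds with $\iota(h\sigma)$ in place of $\mathbb Bv^T_{h\sigma}$. The same induction therefore gives $v_h^T\in\mathcal L\subseteq\mathcal U$.

Extending a word cannot increase $\iota$, so backward induction also gives $v_h^T(x)\le\iota(hL(x))$. It follows that $v_h^{T+1}\le v_h^T$, first for $|h|=T$ and then for all shorter $h$. Let $v_h=\lim_Tv_h^T\in\mathcal U$. By Proposition 2(4), $v_h(x)=(\mathbb Bv_{hL(x)})(x)$.

Write $h_t=L(x_0)\cdots L(x_{t-1})$, so that $h_0$ is empty. At time $t$, let the controller apply a greedy control for $v_{h_{t+1}}$. Against any adversary, $v_{h_t}(x_t)$ is a submartingale bounded above by $\iota(h_{t+1})$. Since $C$ is closed, $\iota(h_{t+1})$ decreases to the indicator that the word lies in $C$. Hence $\mathsf{Pr}_x^{\pi,\gamma}(C)\ge v_{h_0}(x)$.

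Conversely, let $T$ be the least integer with $V_C^T(x_0)\le v_{h_0}(x_0)+\epsilon/2$. It is a Borel function of $x_0$. At each time $t<T$, let the adversary play an $\epsilon2^{-t-2}$-response to $v^T_{h_{t+1}}$, and afterwards let it play $\nu$. For every policy,
$$\mathsf{Pr}_x^{\pi,\gamma}(C)\le\mathbb E\,\iota(h_{T+1})=\mathbb E\,v^T_{h_T}(x_T)\le V_C^T(x)+\epsilon/2\le v_{h_0}(x)+\epsilon.$$
Thus $V_C=v_{h_0}$, and both strategies have the stated properties. $\square$
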